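# Below the Factor of Two: Margin Thresholds for Learning from Clean-Label Poisoned Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compromised clients in federated learning (FL) can move each of their training inputs by a distance $\varepsilon$ while keeping its label. Adversarial training neutralizes this attack when the clean data admit a classifier with margin above $2\varepsilon$. We ask how much margin is really needed, and whether a small clean reserve set at the server lowers the requirement. We consider bounded inputs in $\mathbb R^d$, binary labels separable with margin $\gamma$, and arbitrarily heterogeneous clients. Under Euclidean poisoning, we prove that every class of finite VC dimension can be learned from polynomially many poisoned examples when $\gamma/\varepsilon$ is a constant above $\sqrt{33}/4\approx1.436$. When it is a constant below $\sqrt2\approx1.414$, one-hidden-layer ReLU networks already need exponentially many in the worst case. For linear classifiers, we determine the threshold exactly in every $\ell_p$ norm, and it equals $2$ for $\ell_\infty$. In both hard regimes, a server with polynomially many poisoned examples needs nearly $d$ clean reserve examples. These are sample complexity results: our learner reads the poisoned examples directly and is not computationally efficient.

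## I. Introduction

Classifiers for audio and other signals are often trained on data held by devices that the server does not control. Federated learning (FL) [1] makes such training possible, but it also lets compromised clients alter their data. The most discreet attacks add an imperceptible perturbation to every input and change no labels. They can sharply reduce accuracy on clean test data [2]–[4].

Peechara and Sahay [5] study this threat for federated audio classification. They argue against discarding suspicious clients, since under heterogeneity those clients hold data that the model needs. Their defense, REVERB-FL, keeps every update and applies adversarial training to a small clean *reserve set* at the server. Their analysis bounds the optimization error up to a residual that grows with the perturbation budget. It leaves a more basic question open: when do poisoned examples still contain enough information to recover an accurate classifier, and how much does a reserve set add?

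Let $\varepsilon$ be the budget, and let $\gamma$ be the distance from the clean inputs to the true decision boundary. For $\gamma\le\varepsilon$, even unlimited poisoned data can be ambiguous. For $\gamma>2\varepsilon$, adversarial training on the poisoned data succeeds [6], [7]. In between, the perturbation changes no true label and unlimited data suffice, but these guarantees no longer apply. We show that the sample complexity changes from exponential to polynomial at a point that depends on the geometry of the attack.

**Summary of Contributions:** For bounded, separable, binary-labeled data and a fixed ratio $\gamma/\varepsilon$, we prove the following.

1. **A guarantee below the factor of two for every architecture:** Under $\ell_2$ poisoning with $\gamma/\varepsilon>\sqrt{33}/4$, every class of VC dimension $V$ can be learned from a number of examples polynomial in $V$, $d$, and the inverse error. All examples may be poisoned, and no reserve set is used (Theorem 1).

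2. **A lower bound within 1.6% of this ratio:** For $\gamma/\varepsilon<\sqrt2$, one-hidden-layer ReLU networks need $e^{\Omega(d)}$ poisoned examples when there is no reserve set (Theorem 3).

3. **Exact thresholds for linear classifiers:** Under $\ell_p$ poisoning, the critical ratio is $(1+\Gamma_p)/2$, where $\Gamma_p$ is the $L_p$ operator norm of the reflection $\xi\mapsto\xi-2\mathbb E\xi$ (Theorems 2 and 4). For the $\ell_\infty$ attacks of [5], the factor of two is therefore optimal.

4. **Limits of a reserve set:** With $N\ge d$ client examples, both lower bounds persist until the reserve set has order $d/\log N$ and $d/\log^2N$ examples, respectively. Order $d$ clean examples would suffice for constant error without any clients.

Sec. II discusses earlier work. Sec. III sets up the model and gives the learner and its guarantees. Sec. IV gives the lower bounds. Secs. V and VI discuss limitations and conclude, and the appendices contain the proofs.

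## II. Related Works

Bounded clean-label perturbations of a training set appear under the names unlearnable examples [3], adversarial poisons [4], and delusive attacks [6]. Tao *et al.* [6] show that the adversarial risk on poisoned data bounds the natural risk on clean data. Montasser *et al.* [7] give finite-sample transductive guarantees when training and test inputs are both perturbed. To guarantee vanishing error, both arguments use a classifier that is robust at radius $2\varepsilon$. They are the closest results to ours, and we know of no earlier polynomial guarantee for general VC classes at a smaller radius.

Other work studies particular learners. Wang *et al.* [8] analyze stochastic gradient descent under bounded poisoning, and Tao *et al.* [9] study how poisoning degrades the test-time robustness of adversarial training. The certificates in [10] establish unlearnability for a specified set of models. Our lower bounds hold for all learners.

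Test-time robustness is the reverse problem, with clean training inputs and perturbed test inputs. There, every VC class is learnable without extra margin [11], [12]. Our lower bounds show that this fails, at polynomial sample sizes, when the two roles are exchanged. The clean-label attacks of Blum *et al.* [13] also differ from ours, since they insert examples and leave the original sample intact.

Trusted server data are used in semi-verified learning [14] and in FLTrust [15]. Those methods rely on the presence of honest data representative of the target distribution. In our setting, part or all of that distribution is observed only after poisoning.

Our proofs borrow several ideas. Bounding Bayesian prediction through the chain rule for information follows Haussler *et al.* [16]. Conditioning until an energy stops growing is familiar from weak regularity [17] and correlation rounding [18]. Subsampling against adaptive adversaries is studied by Blanc *et al.* [19]. The new ingredients are an inequality linking label ambiguity to information leakage (Lemma 1) and the constructions of Sec. IV.

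## III. Methodology

We describe the signals and classifiers (Sec. III-A), the federation (Sec. III-B), and the attack (Sec. III-C). We then present the learner (Sec. III-D) and analyze it (Sec. III-E).

### A. Signal and Classifier Modeling

An input, such as a flattened spectrogram, is a vector $x\in\mathbb R^d$ with label $y\in\{\pm1\}$. Fix $p\in[1,\infty]$ with dual exponent $q$, and write $\|\cdot\|=\|\cdot\|_p$. Logarithms are natural.

The model class $\mathcal H$ consists of maps $\mathbb R^d\to\{\pm1\}$ and has VC dimension at most $V$, where $V\ge1$. For piecewise-linear networks, $V$ is polynomial in the network size [20].

### B. Federated Learning Setup

The clients hold $N$ independent examples $(x_i,y_i)\sim P_i$ in total, where $P_i$ is the distribution of the client that owns example $i$. These distributions may differ arbitrarily. As in [5], the objective averages over all clients:

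$$
\operatorname{err}(h)=\Pr_{(x,y)\sim P}[h(x)\ne y],\qquad P=\frac1N\sum_{i=1}^NP_i .
$$

The server may also hold a reserve set of $n$ independent clean examples from $P$. It may output any classifier, including one outside $\mathcal H$.

**Assumption 1 (Bounded inputs).** Under $P$, $\|x\|\le R$ almost surely.

**Assumption 2 (Margin).** There is $h^\star\in\mathcal H$ such that, almost surely, $h^\star(x')=y$ for all $x'$ with $\|x'-x\|<\gamma$.

For linear classifiers, Assumption 2 says that $y(\langle w,x\rangle+w_0)\ge\gamma$ for some $w_0$ and some $\|w\|_q\le1$.

### C. Adversarial Poisoning

Compromised clients own a fraction $\rho\in(0,1]$ of the examples. They replace each of their inputs $x_i$ by a *report* $z_i$ with $\|z_i-x_i\|\le\varepsilon$. Honest clients report $z_i=x_i$, and all labels are kept. The adversary may use the whole clean dataset and the server's algorithm, but not the server's random coins.

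Three elementary observations frame the problem.

*The case $\gamma\le\varepsilon$.* On the line, the clean pairs $\{(0,+1),(-2\varepsilon,-1)\}$ and $\{(2\varepsilon,+1),(0,-1)\}$ can both be reported as $z=y\varepsilon$. No number of reports determines the label of $0$.

*The case $\gamma>\varepsilon$.* Partition the input ball into cells of diameter below $2(\gamma-\varepsilon)$. If a test input shares a cell with a clean training input, then some report with its label is closer than $2\gamma-\varepsilon$, and no report with the opposite label is. The nearest-neighbor rule therefore succeeds with exponentially many examples.

*The case $\gamma>2\varepsilon$.* The target is correct on the $\varepsilon$-ball around every report. Any classifier with this property is correct on all the clean training inputs. This is the argument behind adversarial training [6], [7].

### D. Proposed Framework

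Let $\gamma=(\lambda+\delta)\varepsilon$, where $\delta\in(0,1]$ and the ratio $\lambda\le2$ is specified in Sec. III-E. Put $\eta=\delta\varepsilon/16$. Let $\Lambda$ be a minimal $\eta$-net of the ball of radius $R+\varepsilon$, and let $[x]$ denote a nearest net point. All nets are taken inside the sets they cover.

We replace the possible targets by a finite set $\mathcal F$ of *tags*. Each tag $f$ has a set $\mathcal T_f\subseteq\Lambda\times\Lambda\times\{\pm1\}$ of admissible triples $(x,z,y)$. A triple is admissible if $\|x-z\|\le\varepsilon+2\eta$ and the following condition holds.

*(i) General classes.* The tags are the restrictions of $\mathcal H$ to $\Lambda$. We require $f=y$ at all net points whose distance from $x$ is less than $\gamma-\eta$.

*(ii) Linear classifiers.* The tags are the functions $f=\langle w,\cdot\rangle+w_0$, with $w$ in a minimal $\eta/(R+\varepsilon)$-net of the unit $\ell_q$ ball and $w_0$ in a minimal $\eta$-net of $[-R-\gamma,R+\gamma]$. We require $yf(x)\ge\gamma-3\eta$.

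The learner is defined by a *prediction game*. An opponent chooses a tag $f$ and a distribution on $\mathcal T_f$. The player sees the $(z,y)$ parts of $m$ independent triples and the $x$ part of one more, and loses if it mispredicts the last label. There are finitely many deterministic prediction rules, so a minimax mixture of them exists.

**Algorithm 1: Subsampled minimax learner**

1. Collect the reports $(z_i,y_i)$ for $i=1,\dots,N$.
2. Draw a rule $\mathsf A$ from a minimax mixture for the prediction game.
3. Draw $m$ indices uniformly with replacement, and let $Z$ list the corresponding pairs $([z_i],y_i)$.
4. Return the classifier $\hat h(x)=\mathsf A(Z,[x])$.

### E. Sample Complexity Analysis

**Notation.** Define

$$
\Gamma_p=\sup_{\xi\ne0}\frac{\|\xi-2\mathbb E\xi\|_{L_p}}{\|\xi\|_{L_p}},\qquad \kappa_p=\frac{1+\Gamma_p}{2},
$$

where $\xi$ ranges over finitely valued real random variables.

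Clearly $\Gamma_2=1$ and $\Gamma_p\le3$, and self-adjointness gives $\Gamma_p=\Gamma_q$. If $\xi$ indicates an event of probability $t<1/2$, then $\mathbb E|\xi-2t|^p=t(1-2t)^p+(1-t)(2t)^p$. Letting $t\to0$ gives $\Gamma_1=3$ and $\Gamma_p>1$ for $p<2$. Riesz–Thorin interpolation gives $\Gamma_p\le3^{|1-2/p|}$. Hence $\kappa_2=1$, $\kappa_1=\kappa_\infty=2$, and $1<\kappa_p<2$ otherwise.

A finitely supported random tuple $(f,x,z,y)$ is *$\gamma$-separated* if $\|x-x'\|\ge2\gamma$ whenever $(f,x,+1)$ and $(f,x',-1)$ both have positive probability for the same value of $f$.

**Lemma 1 (Ambiguity forces leakage).** *Let $(f,x,z,y)$ be finitely supported with $\|x-z\|\le1$, and let $\delta\in(0,1]$. Let $\beta=\sum_x\min_y\Pr[x,y]$ be the Bayes error of predicting $y$ from $x$. Suppose that one of the following holds:*

*(a) $p=2$, and the tuple is $\gamma$-separated for $\gamma=\sqrt{33}/4+\delta$.*

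*(b) $1<p<\infty$, $f$ is affine with gradient in the unit $\ell_q$ ball, and $yf(x)\ge\gamma=\kappa_p+\delta$.*

*(c) The tuple is $\gamma$-separated for $\gamma=2+\delta$.*

*Then the mutual information satisfies $I(f;(z,y))\ge\beta^{C}$, where $C\ge1$ depends only on $p$ and $\delta$.*

*Proof.* See Appendix A.

Thus, as long as the server is uncertain about clean labels, each poisoned example reveals an amount of information about the tag that does not shrink with the dimension. The total available is only $\log|\mathcal F|$, so the uncertainty cannot last.

Write $\mathcal L=\log(2+R/\varepsilon)$. In both theorems below, $\alpha\in(0,1/2]$, $\delta\in(0,1]$, the poisoned fraction is arbitrary, and no reserve set is used.

**Theorem 1 (Every VC class).** *Let $\lambda=\sqrt{33}/4$ if $p=2$, and let $\lambda=2$ otherwise. Suppose Assumptions 1–2 hold with $\gamma\ge(\lambda+\delta)\varepsilon$. There is $C=C(p,\delta)$ such that Algorithm 1, for a suitable $m$, achieves $\mathbb E\operatorname{err}(\hat h)\le\alpha$ whenever*

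$$
N\ge Vd^2\mathcal L^2\alpha^{-C}.
$$

**Theorem 2 (Linear classifiers).** *Let $\mathcal H$ be the linear classifiers and $p\in[1,\infty]$. Suppose Assumptions 1–2 hold with $\gamma\ge(\kappa_p+\delta)\varepsilon$. There is $C=C(p,\delta)$ such that Algorithm 1, for a suitable $m$, achieves $\mathbb E\operatorname{err}(\hat h)\le\alpha$ whenever*

$$
N\ge d^2\mathcal L^2\alpha^{-C}.
$$

*Proof.* Lemma 1 bounds the value of the prediction game. Subsampling transfers this bound to the clean training set, and a counting argument transfers it to $P$. See Appendix B.

The cases with ratio $2$ recover the known threshold of adversarial training and are included for completeness.

## IV. Performance Limits

We now evaluate the best performance of any server. We describe the setup (Sec. IV-A), then treat networks under Euclidean poisoning (Sec. IV-B) and linear classifiers in all $\ell_p$ norms (Sec. IV-C).

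### A. Setup

The server receives every report and the reserve set, knows which clients are compromised, and has unlimited computation. It can therefore simulate any federated protocol run on the reports, with any architecture, aggregation rule, or reserve-set retraining. The attacks are fixed before training starts.

In both constructions, the reports are nearly independent of the target. Moreover, averaging over the target makes positive and negative clean inputs look alike.

### B. Euclidean Results

**Theorem 3 (Shallow networks).** *Let $p=2$ and fix $\gamma/\varepsilon<\sqrt2$. There are constants $c,C,d_0>0$ with the following property. Suppose $N\ge d\ge d_0$ and*

$$
(n+1)\log N\le cd .
$$

*Then there is a class of at most $2^d$ ReLU networks, each with one hidden layer of at most $Cd$ units, for which every server has expected error at least $\rho/5$ on some instance satisfying Assumptions 1–2 with $R=C\varepsilon$.*

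*Proof.* See Appendix C-B.

The construction places positive and negative reports on interleaved grids of spacing $4$. Clean inputs are shifted by one unit in each coordinate according to a secret sign pattern, which puts almost all coordinates of both classes on the *same* grid. The class means then differ by about $2$ per coordinate. Closing this gap with steps of length $4$ costs a mean squared displacement of about $8$, which gives margin $\sqrt8/2=\sqrt2$.

### C. Results for All $\ell_p$ Norms

**Theorem 4 (Linear classifiers).** *Fix $p\in[1,\infty]$ and $\gamma/\varepsilon<\kappa_p$. There are constants $c,d_0>0$ with the following property. Suppose $N\ge d\ge d_0$ and either*

$$
n=0\ \text{ and }\ \log N\le cd,\qquad\text{or}\qquad n\ge1\ \text{ and }\ n\log^2N\le cd .
$$

*Then every server has expected error at least $\rho/5$ on some instance satisfying Assumptions 1–2 with a linear target and $R=2d^2\varepsilon$.*

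*Proof.* See Appendix C-C.

Table I collects the results. The *critical ratio* is the infimum of the ratios $\gamma/\varepsilon$ at which, for each fixed target error, $\operatorname{poly}(d,V,\mathcal L)$ reports suffice without a reserve set.

**Table I: Critical ratio of margin to poisoning budget**

| | $p=2$ | other $1<p<\infty$ | $p\in\{1,\infty\}$ |
|---|---|---|---|
| Earlier upper bound [6], [7] | $2$ | $2$ | $2$ |
| Linear classifiers | $1$ | $\kappa_p$ | $2$ |
| All VC classes | between $\sqrt2$ and $\sqrt{33}/4$ | between $\kappa_p$ and $2$ | $2$ |

The classes in Theorems 3 and 4 have VC dimension at most $d+1$, so $O(d)$ clean examples alone give any fixed error. For constant $\rho$, polynomially many client examples therefore reduce the required reserve by at most a factor of $O(\log d)$ and $O(\log^2d)$, respectively.

## V. Limitations

First, Algorithm 1 is not efficient, and it reads examples instead of model updates. Its exponent in $1/\alpha$ is also large. For $p=2$, our proof of Theorem 1 gives $C=\exp(O(\delta^{-2}\log(2/\delta)))$.

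Second, we do not determine the Euclidean critical ratio for general classes exactly, and we do not claim that either endpoint of our interval is its value.

Third, we assume binary labels and exact separability.

Fourth, the lower bounds are worst-case statements, and for $\rho<1$ they use heterogeneous clients. If all clients share one distribution, $\rho$ is a constant below $1$, and $\gamma>\varepsilon$, then it suffices to choose a member of $\mathcal H$ that fits all reports.

## VI. Conclusion

We studied how much margin is needed to learn from boundedly poisoned, correctly labeled data at polynomial sample sizes. Under $\ell_\infty$ poisoning, the ratio $2$ required by adversarial training is optimal, and a small reserve set does not lower it. Under Euclidean poisoning, every VC class can be learned at ratio $1.44$, while shallow networks cannot be learned at ratio $1.41$. For linear classifiers, the critical ratio is exactly $\kappa_p$. Natural next steps are to find the exact Euclidean constant and to treat data that are not separable.

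## Appendix A: Proof of Lemma 1

**Notation recap.** Let $J$ be the law of $(f,z,y)$, let $\pi$ be the law of $f$, and let $Q$ be the law of $(z,y)$. Write $I=\mathrm{KL}(J\,\|\,\pi\otimes Q)$. We have $\beta\le1/2$ and $\gamma\le3$. We may assume $\beta>0$ and $I\le\beta$, since otherwise the claim is immediate.

### A. Preliminaries

Let $\mathcal B$ be the set of triples with $J(f,z,y)=0$. By data processing, $I\ge-\log(1-(\pi\otimes Q)(\mathcal B))$, so

$$
(\pi\otimes Q)(\mathcal B)\le I. \tag{1}
$$

For each triple outside $\mathcal B$, fix a *witness* $x^\star(f,z,y)$, meaning a value of $x$ that occurs together with that triple with positive probability. It lies within distance $1$ of $z$.

We next couple two conflicting explanations of one input. Draw $x$ with probability $\min_y\Pr[x,y]/\beta$. For each sign $s\in\{+,-\}$, independently draw $(f_s,z_s)$ from the law of $(f,z)$ given $x$ and $y=s$. Put

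$$
W=(x,f_+,z_+,f_-,z_-),\qquad u_s=s(x-z_s).
$$

Then $\|u_s\|\le1$ and

$$
s(z_{-s}-z_s)=u_++u_-. \tag{2}
$$

The law $\nu_s$ of $(f_s,z_s,s)$ satisfies $\nu_s\le J/\beta$. Let $\varphi=J/(\pi\otimes Q)$. The pointwise inequality $\varphi(\log\varphi-1)_+\le\varphi\log\varphi-\varphi+1$ gives $\mathbb E_J(\log\varphi-1)_+\le I$. Therefore

$$
\mathrm{KL}(\nu_s\,\|\,\pi\otimes Q)\le\log\frac1\beta+\mathbb E_{\nu_s}\log\varphi\le\log\frac1\beta+1+\frac I\beta\le4\log\frac1\beta=:K_0. \tag{3}
$$

### B. Resampling with side information

Fix an integer $k\ge1$, and let $S_0$ be constant. Given $(W,S_t)$, draw $2k$ independent tags, $k$ from the law of $f_s$ given $(z_s,S_t)$ for each sign $s$. Call this collection $Y_t$, and put $S_{t+1}=(S_t,Y_t)$.

At a stage $t$ to be chosen, draw one further pair $(\tilde f_s,\tilde u_s)$ from the law of $(f_s,u_s)$ given $(z_s,S_t)$, conditionally independently of everything else. Let

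$$
b_s=\Pr[(\tilde f_s,z_{-s},-s)\in\mathcal B].
$$

This is the probability that the resampled tag is incompatible with the opposite report.

**Lemma 2 (Incompatibility is rare).** *For all $k$, $t$, and $s$,*

$$
b_s\log(1/I)\le13(1+2k)^t\log(1/\beta).
$$

*If $I=0$, this means $b_s=0$.*

*Proof.* Let $i_t^s=\mathbb E\,\mathrm{KL}(\operatorname{law}(f_s\mid z_s,S_t)\,\|\,\pi)$. By (3) and the chain rule, both $i_0^s$ and $\mathrm{KL}(\operatorname{law}(z_s,s)\,\|\,Q)$ are at most $K_0$. Moreover,

$$
\begin{aligned}
i_{t+1}^s-i_t^s&=I(f_s;Y_t\mid z_s,S_t)\le I(W;Y_t\mid S_t)\\
&\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y_t\mid W,S_t)\,\|\,\pi^{\otimes2k}\big)=k(i_t^++i_t^-).
\end{aligned}
$$

Hence $i_t^++i_t^-\le2K_0(1+2k)^t$.

The law of $\tilde f_s$ given $z_{-s}$ is a mixture of the laws $\operatorname{law}(f_s\mid z_s,S_t)$. Convexity and the chain rule give

$$
\mathrm{KL}\big(\operatorname{law}(\tilde f_s,z_{-s},-s)\,\|\,\pi\otimes Q\big)\le K_0+i_t^s\le3K_0(1+2k)^t.
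$$

Any two laws satisfy $\mu(\mathcal B)\log(1/\mu'(\mathcal B))\le\mathrm{KL}(\mu\|\mu')+\log2$. Combine this with (1) and $\log2\le\log(1/\beta)$. ∎

It now suffices to find $k$ and $T$, depending only on $p$ and $\delta$, and a stage $t<T$ such that

$$
\max(b_+,b_-)\ge\delta/9. \tag{4}
$$

Lemma 2 then gives $I\ge\beta^C$ with $C=117(1+2k)^T/\delta$.

### C. Separated classes: cases (a) and (c)

Define $e_s=s\big(x^\star(\tilde f_s,z_{-s},-s)-z_{-s}\big)$ when the witness exists, and $e_s=0$ otherwise. Then $\|e_s\|\le1$.

Under the tag $\tilde f_s$, the point $z_s+s\tilde u_s$ is a possible input with label $s$, and the witness is a possible input with label $-s$. By separation and (2), with probability at least $1-b_s$,

$$
\|\tilde u_s-u_+-u_--e_s\|\ge2\gamma. \tag{5}
$$

The left side is at most $4$. In case (c), this forces $b_s=1$ at $t=0$, which proves (4).

For case (a), we work in the Hilbert space of random vectors, with inner product $(U,U')=\mathbb E\langle U,U'\rangle$ and norm $|U|$. Take $k=\lceil\delta^{-2}\rceil$ and $T=\lceil2\delta^{-2}\rceil$.

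Each sequence $\mathbb E[u_s\mid z_s,S_t]$ is a martingale whose squared increments sum to at most $1$ in this norm. We can therefore fix $t<T$ at which both increments have norm at most $\delta$. Put

$$
a_s=\mathbb E[u_s\mid z_s,S_t],\qquad r_s=u_s-a_s.
$$

Then

$$
(a_s,r_s)=0,\qquad|a_s|^2+|r_s|^2\le1,\qquad\big|\mathbb E[r_s\mid z_s,S_{t+1}]\big|\le\delta. \tag{6}
$$

*Step 1: near-orthogonality.* Let $\bar e_s=\mathbb E[e_s\mid W,S_t]$. Let $\hat e_s$ be the average of the $k$ vectors obtained by replacing $\tilde f_s$, in the definition of $e_s$, by each of the $k$ tags of sign $s$ in $Y_t$.

Given $(W,S_t)$, these vectors are independent with mean $\bar e_s$. So $|\hat e_s-\bar e_s|\le k^{-1/2}\le\delta$. Also, $\hat e_s$ is a function of $(z_{-s},S_{t+1})$ with $|\hat e_s|\le1$, so (6) gives $|(\hat e_s,r_{-s})|\le\delta$. Hence

$$
|(\bar e_s,r_{-s})|\le2\delta. \tag{7}
$$

*Step 2: the second moment of (5).* The vector in (5) equals

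$$
\big[(\tilde u_s-a_s)-(e_s-\bar e_s)\big]-\big[r_s+u_{-s}+\bar e_s\big].
$$

The first bracket has mean zero given $(W,S_t)$, and the second is a function of $(W,S_t)$, so they are orthogonal. We also have $|\tilde u_s-a_s|=|r_s|$ and $|e_s-\bar e_s|^2+|\bar e_s|^2\le1$. Therefore

$$
4\gamma^2(1-b_s)\le1+|r_s|^2+|r_s+u_{-s}|^2+2|r_s|\,|e_s-\bar e_s|+2(\bar e_s,\,r_s+a_{-s}+r_{-s}).
$$

By (7), replacing $r_{-s}$ by $-\frac23r_{-s}$ in the last term costs at most $\frac{20}3\delta\le7\delta$. Apply Cauchy–Schwarz and $2AB\le\frac34A^2+\frac43B^2$ to the last two terms, with $B=|e_s-\bar e_s|$ and $B=|\bar e_s|$ respectively. This gives

$$
4\gamma^2(1-b_s)\le\tfrac73+\Phi_s+7\delta, \tag{8}
$$

where

$$
\Phi_s=\tfrac74|r_s|^2+|r_s+a_{-s}+r_{-s}|^2+\tfrac34\big|r_s+a_{-s}-\tfrac23r_{-s}\big|^2.
$$

*Step 3: a sum of squares.* Write $a_\pm=A\pm A'$ and $r_\pm=G\pm G'$. Then

$$
\tfrac12(\Phi_++\Phi_-)=\tfrac74\big(|G|^2+|G'|^2\big)+|2G+A|^2+|A'|^2+\tfrac34\big|\tfrac13G+A\big|^2+\tfrac34\big|\tfrac53G'-A'\big|^2.
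$$

Expanding the squares verifies the identity

$$
\sum_s\Big[\tfrac{71}{12}\big(|a_s|^2+|r_s|^2\big)+\tfrac{10}3(a_s,r_s)-\Phi_s\Big]
=\tfrac16\Big(|G-7A|^2+|A|^2+|5G'+7A'|^2+|A'|^2\Big).
$$

The right side is nonnegative, so (6) yields $\frac12(\Phi_++\Phi_-)\le\frac{71}{12}$. Averaging (8) over the two signs gives

$$
4\gamma^2\big(1-\max_sb_s\big)\le\tfrac73+\tfrac{71}{12}+7\delta=\tfrac{33}4+7\delta.
$$

Since $\frac{33}4+11\delta\le4\gamma^2\le36$, we obtain $\max_sb_s\ge4\delta/36$. This is (4).

### D. Affine tags: case (b)

We use two standard facts for $1<q<\infty$, with a constant $C_q$ independent of $d$.

- A martingale in the unit ball of $\ell_q^d$ satisfies $\sum_t\mathbb E\|M_{t+1}-M_t\|_q^{\max(q,2)}\le C_q$ [21].
- The average of $k$ i.i.d. vectors in that ball is at expected $\ell_q$ distance at most $C_qk^{-1+1/\min(q,2)}$ from their mean [22].

Let $w_s$ be the gradient of $f_s$, let $M_t^s=\mathbb E[w_s\mid S_t]$, and let $\theta=\delta/6$. Choose $k$ so that the bound in the second fact is at most $\theta$. By the first fact, there are $T=T(q,\delta)$ and $t<T$ with $\mathbb E\|M_{t+1}^s-M_t^s\|_q\le\theta$ for both signs.

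*Step 1: the report barely changes the mean gradient.* Put $\bar w_s=\mathbb E[w_s\mid z_s,S_t]$. Let $S'$ consist of $S_t$ and the $k$ tags of sign $s$ in $Y_t$, and let $\hat w$ be the average gradient of those tags. Then $\mathbb E\|\hat w-\bar w_s\|_q\le\theta$.

Those tags are independent of $w_s$ given $(z_s,S_t)$, so $\mathbb E[w_s\mid S']=\mathbb E[\bar w_s\mid S']$. Since $\hat w$ is a function of $S'$, Jensen's inequality gives $\mathbb E\|\mathbb E[w_s\mid S']-\hat w\|_q\le\theta$. Finally, $\mathbb E[w_s\mid S']-M_t^s=\mathbb E[M_{t+1}^s-M_t^s\mid S']$ has expected norm at most $\theta$. Together,

$$
\mathbb E\|\bar w_s-M_t^s\|_q\le3\theta. \tag{9}
$$

*Step 2: comparing the two tags at $z_s$.* Since $sf_s(x)\ge\gamma$ and $\gamma\le3$,

$$
\min\{4,sf_s(z_s)\}\ge\gamma-\langle w_s,u_s\rangle.
$$

If $(\tilde f_s,z_{-s},-s)\notin\mathcal B$, the witness shows that $s\tilde f_s(z_{-s})\le1-\gamma$. Let $\tilde w_s$ be the gradient of $\tilde f_s$. By (2),

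$$
\min\{4,s\tilde f_s(z_s)\}\le1-\gamma-\langle\tilde w_s,u_++u_-\rangle+8\cdot\mathbf 1\{(\tilde f_s,z_{-s},-s)\in\mathcal B\}.
$$

This also holds on $\mathcal B$, because the terms before the indicator sum to at least $-4$.

The two left sides have the same law, and $\mathbb E[\tilde w_s\mid W,S_t]=\bar w_s$. Put $\bar u=\frac12\mathbb E[u_++u_-\mid S_t]$. Taking expectations and using (9),

$$
\begin{aligned}
2\gamma-1&\le\mathbb E\langle w_s,u_s\rangle-\mathbb E\langle M_t^s,u_++u_-\rangle+6\theta+8b_s\\
&=\mathbb E\langle w_s,u_s-2\bar u\rangle+\delta+8b_s\\
&\le\mathbb E\|u_s-2\bar u\|_p+\delta+8b_s .
\end{aligned}
$$

*Step 3: the reflection constant.* Let $U$ be $u_+$ or $u_-$ according to an independent fair coin. Given $S_t$, it has mean $\bar u$ and lies in the unit ball. Applying the definition of $\Gamma_p$ to each coordinate gives

$$
\mathbb E\big[\|U-2\bar u\|_p^p\mid S_t\big]\le\Gamma_p^p\,\mathbb E\big[\|U\|_p^p\mid S_t\big]\le\Gamma_p^p.
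$$

Averaging Step 2 over the signs now yields $\Gamma_p+2\delta\le\Gamma_p+\delta+8\max_sb_s$. This implies (4) and completes the proof of Lemma 1. ∎

## Appendix B: Proofs of Theorems 1 and 2

For Theorem 1, use the tags (i) of Sec. III-D. For Theorem 2, use the tags (ii) and $\lambda=\kappa_p$. Decreasing $\gamma$ if necessary, assume $\gamma=(\lambda+\delta)\varepsilon$.

### A. Discretization

Volume comparison gives $|\Lambda|\le(1+2(R+\varepsilon)/\eta)^d$, so $\log|\Lambda|=O_\delta(d\mathcal L)$. In case (i), Sauer's lemma gives $|\mathcal F|\le(|\Lambda|+1)^V$. In case (ii), volume comparison gives $\log|\mathcal F|=O_\delta(d\mathcal L)$.

Almost surely, all triples $([x_i],[z_i],y_i)$ belong to a single $\mathcal T_f$. In case (i), take the restriction of $h^\star$. In case (ii), clipping $w_0$ to $[-R-\gamma,R+\gamma]$ preserves the margin, and rounding $x$, $w$, and $w_0$ costs at most $\eta$ each.

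Put $\gamma'=\gamma-3\eta$ and $\varepsilon'=\varepsilon+2\eta$. Our choice of $\eta$ ensures $\gamma'\ge(\lambda+\delta/2)\varepsilon'$.

Two oppositely labeled inputs in the same $\mathcal T_f$ are at least $2\gamma'$ apart. In case (ii), this follows because $f$ is $1$-Lipschitz. In case (i), if they were closer, the net point nearest their midpoint would need to have both labels.

After rescaling by $\varepsilon'$, Lemma 1 therefore applies with slack $\delta/2$ to every random tuple with $(x,z,y)\in\mathcal T_f$. Let $C_1$ be its exponent.

### B. Value of the prediction game

**Proposition 1.** *The minimax loss of the prediction game is at most $(\log|\mathcal F|/m)^{1/C_1}$.*

*Proof.* The player has finitely many deterministic rules. By the minimax theorem, it suffices to bound the best response to a finitely supported prior on the opponent's choices.

Let $Z_1,\dots,Z_m$ be the observed pairs. The chain rule gives

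$$
\sum_{j=0}^{m-1}I(f;Z_{j+1}\mid Z_1,\dots,Z_j)\le\log|\mathcal F|.
$$

Choose $j$ whose term is at most $\log|\mathcal F|/m$, and use the Bayes predictor based on the first $j$ pairs.

Given those pairs, the tag and the test pair $(z,y)$ have the same joint law as the tag and $Z_{j+1}$. Apply Lemma 1 to the conditional law of the tag and the test triple. The conditional Bayes error $\beta$ then satisfies $\mathbb E\beta^{C_1}\le\log|\mathcal F|/m$. Jensen's inequality finishes the proof. ∎

### C. Composition and conclusion

Take $m=\lceil(4/\alpha)^{C_1}\log(2|\mathcal F|)\rceil$, and let $\widehat{\operatorname{err}}$ denote the error on the $N$ clean training examples.

Condition on all clean examples and all reports. The empirical distribution of the rounded triples is a legal choice for the opponent, and Algorithm 1 samples independently from it. Proposition 1 gives $\mathbb E\,\widehat{\operatorname{err}}(\hat h)\le\alpha/4$.

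A Bernoulli variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By independence of the clean examples, every fixed classifier $h$ therefore satisfies

$$
\mathbb E\exp\Big(N\big[\tfrac12\operatorname{err}(h)-\widehat{\operatorname{err}}(h)\big]\Big)\le1.
$$

The rule $\mathsf A$ is independent of the data. Once it is fixed, $\hat h$ is one of at most $(2|\Lambda|)^m$ fixed classifiers. Summing over them and applying Jensen's inequality gives

$$
\mathbb E\big[\tfrac12\operatorname{err}(\hat h)-\widehat{\operatorname{err}}(\hat h)\big]\le\frac{m\log(2|\Lambda|)}N .
$$

Thus $\mathbb E\operatorname{err}(\hat h)\le\alpha$ once $N\ge4m\log(2|\Lambda|)/\alpha$. Substitute the bounds on $|\Lambda|$ and $|\mathcal F|$. Since $\alpha\le1/2$, all constants can be absorbed into $\alpha^{-C}$, and both theorems follow. ∎

## Appendix C: Proofs of Theorems 3 and 4

Rescale so that $\varepsilon=1$. Asymptotic notation refers to $d\to\infty$, with $p$ and $\gamma$ fixed. For small $c$, the hypotheses of either theorem imply $n\le d\le N$.

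### A. Preliminaries

A *world* specifies a target and a law of triples $(x,z,y)$. A triple is *valid* if $\|x\|\le R$, $\|x-z\|\le1$, and the target classifies $(x,y)$ with margin $\gamma$.

**Lemma 3 (From random worlds to federations).** *Suppose $n\le d\le N$ and that a random world has the following properties.*

1. *The law of $(z,y)$ is the same in every world.*
2. *With probability $1-o(1)$, the world is good, meaning that its target belongs to $\mathcal H$, a fixed triple $(x^\circ,x^\circ,+1)$ is valid, and a random triple is invalid with probability $O(N^{-2})$.*
3. *Every predictor given $n$ clean examples from the world errs on a fresh one with probability at least $0.21$, averaged over the world.*

*Then, for large $d$, every server has expected error at least $\rho/5$ on some instance satisfying Assumptions 1–2.*

*Proof.* In a good world, give the compromised clients triples drawn conditionally on validity. Give the honest clients the constant example $(x^\circ,+1)$. This is a legal instance, and a classifier's error is at least $\rho$ times its error on the compromised clients' clean distribution.

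The reserve set can be simulated from $n$ clean examples of that distribution. Removing the conditioning from the at most $N+n+1$ triples involved, and allowing worlds that are not good, changes the experiment by $o(1)$ in total variation. In the resulting experiment the reports are independent of everything else, by property 1. Property 3 then gives average error at least $\rho(0.21-o(1))$, so some good world has the stated error. ∎

### B. Proof of Theorem 3

Fix an integer $L\ge2$ with $4-9/L>2\gamma^2$.

*One coordinate.* Given a sign $\xi$ and a label $y$, draw integers $(X,Z)$ as follows.

- If $y=+1$, let $Z$ be uniform on $\{-2L+2,-2L+6,\dots,2L-2\}$, and let $X=Z+\xi$.
- If $y=-1$, let $Z$ take values in $\{-2L,-2L+4,\dots,2L\}$, with mass $1/(2L)$ at each endpoint and $1/L$ elsewhere. Let $X=Z-\xi$ at interior points, and $X=\pm(2L-1)$ when $Z=\pm2L$.

Always $|X-Z|=1$, and the law of $Z$ does not depend on $\xi$. If $\xi$ is a uniform sign, then for either label $X$ is uniform on the odd integers in $[-2L+1,2L-1]$.

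Let $\mathcal A=\{-2L+3,-2L+7,\dots,2L-1\}$ and $\mathcal A'=\mathcal A\cup\{-2L+1\}$. Then $\xi X\in\mathcal A$ if $y=+1$, and $\xi X\in\mathcal A'$ if $y=-1$. Define $\chi(a)=a$ on $\mathcal A$ and $\chi(-2L+1)=-2L+2$. By symmetry of $Z$, for each fixed $\xi$,

$$
\mathbb E[\chi(\xi X)\mid y=+1]=1,\qquad\mathbb E[\chi(\xi X)\mid y=-1]=-1+\frac3{2L}. \tag{10}
$$

We have $t^2\ge4t$ for $t\in4\mathbb Z$, and $t^2\ge4(t-1)$ for all real $t$. Hence

$$
4\big(\chi(a)-\chi(a')\big)\le(a-a')^2\qquad(a\in\mathcal A,\ a'\in\mathcal A'). \tag{11}
$$

*The activation.* Define

$$
\psi_-(t)=\max_{a\in\mathcal A}\big[4\chi(a)-2(t-a)^2\big],\qquad\psi_+(t)=\min_{a'\in\mathcal A'}\big[4\chi(a')+2(t-a')^2\big].
$$

By (11) and $(a-a')^2\le2(t-a)^2+2(t-a')^2$, we have $\psi_-\le\psi_+$. The median of $\psi_-$, $0$, and $\psi_+$ is continuous and compactly supported, and it lies between $\psi_-$ and $\psi_+$.

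Approximate this median uniformly within $1/L$ by a continuous, compactly supported, piecewise-linear function $\psi$. Then $\psi$ is a linear combination of a constant number of ReLU units. Choose a constant $t_0$ so large that

$$
|\psi(t)|\le2(|t|-t_0)^2\qquad\text{for all }t. \tag{12}
$$

*The worlds.* Let $K=10(n+1)$ and $D=\lfloor(d-1)/K\rfloor$. Divide the first $KD$ coordinates into $K$ blocks of length $D$. A world is a uniform vector $\xi\in\{\pm1\}^{KD}$.

To draw a triple, choose a uniform block and a uniform label $y$. For each coordinate $i$ of the block, independently draw $(X_i,Z_i)$ using $\xi_i$ and $y$, and set

$$
x_i=\frac{t_0+X_i}{\sqrt D},\qquad z_i=\frac{t_0+Z_i}{\sqrt D}.
$$

All other coordinates are zero. Then $\|x-z\|_2=1$ and $\|x\|_2\le t_0+2L$, and property 1 holds. The target is the sign of

$$
F_\xi(x)=\frac1D\sum_{i\le KD}\psi\big(\xi_i(\sqrt D\,x_i-t_0)\big)+\big(1+K\max|\psi|\big)\max\{0,x_d-2\}.
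$$

This is a network with one hidden layer of $O(d)$ ReLU units. Its last term ensures that $x^\circ=(0,\dots,0,5)$ is positive with margin $\gamma$. That term vanishes within distance $\gamma$ of every other clean input.

*The margin.* By (10) and Hoeffding's inequality, except with probability $e^{-c_1D}$ for a constant $c_1>0$, the chosen block satisfies

$$
\frac yD\sum_i\chi(\xi_iX_i)\ge1-\frac2L .
$$

Suppose this holds, and let $\|v\|_2<\gamma$. Use $\psi_--1/L\le\psi\le\psi_++1/L$ on the chosen block and (12) on the others. This gives

$$
yF_\xi(x+v)\ge4\Big(1-\frac2L\Big)-\frac1L-2\|v\|_2^2>0.
$$

The hypothesis of the theorem gives $D\ge(\log N)/(20c)$. So $e^{-c_1D}\le N^{-2}$ for small $c$, and property 2 holds.

*The error.* With probability at least $1-n/K\ge0.9$, the block of the test example is not used by any of the $n$ clean examples. The signs on that block are then still uniform and independent, so the test input is independent of its label. Every predictor errs with probability at least $0.45$. Lemma 3 proves the theorem. ∎

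### C. Proof of Theorem 4

Since $2\gamma-1<\Gamma_p$, there is a finitely valued $\xi$ with $\|\xi\|_{L_p}=1$ and $\|\xi-2\mathbb E\xi\|_{L_p}>2\gamma-1$. By duality, there are functions $\omega$ and $\xi^*$ of $\xi$ such that

$$
\|\omega\|_{L_q}=\|\xi^*\|_{L_p}=1,\qquad\mathbb E[\omega(\xi-2\mathbb E\xi)]>2\gamma-1,\qquad\mathbb E[\omega\xi^*]=1.
$$

Shrink all three variables slightly, so that their norms are below $1$ while

$$
\gamma_0:=\tfrac12\big(\mathbb E[\omega\xi]+\mathbb E[\omega\xi^*]\big)-\mathbb E\omega\,\mathbb E\xi>\gamma.
$$

Let $B$ bound their absolute values, and put $\Delta=\frac12(\mathbb E[\omega\xi^*]-\mathbb E[\omega\xi])\in[-1,1]$.

*The worlds.* Let $D=\lfloor(d-1)/2\rfloor$, and define $\tau\ge0$ by $\tau^4=800B^4Dn$. We use the coordinates $\mathbb R^D\times\mathbb R^D\times\mathbb R$, padded with a zero if needed.

A world consists of $D$ independent copies $(\xi_i,\xi_i^*,\omega_i)$ and an independent uniform vector $\sigma\in\{\pm1\}^D$. Bold letters denote the resulting vectors.

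To draw a triple, independently choose a uniform *site* $j\in\{1,\dots,D\}$, a uniform label $y$, a vector $\boldsymbol\xi'$ of $D$ fresh copies of $\xi$, and a standard Gaussian vector $\mathbf g$. Let $\boldsymbol\zeta=\boldsymbol\xi$ if $y=\sigma_j$, and $\boldsymbol\zeta=\boldsymbol\xi^*$ otherwise. With $\mathbf e_j$ the $j$th basis vector, set

$$
z=\big(D^{-1/p}(\tau\mathbf g-y\boldsymbol\xi'),\ d^2\mathbf e_j,\ 0\big),\qquad x=z+\big(yD^{-1/p}\boldsymbol\zeta,\ 0,\ 0\big).
$$

Property 1 holds by construction. The target has zero bias and weight vector

$$
w=\big(D^{-1/q}\boldsymbol\omega,\ \Delta\sigma/d^2,\ 2/d^2\big).
$$

Take $x^\circ=(0,0,d^2)$, so that $\langle w,x^\circ\rangle=2>\gamma$.

*The margin.* By the law of large numbers, with probability $1-o(1)$ the world satisfies all of the following:

- $\|w\|_q\le1$;
- $D^{-1/p}\boldsymbol\xi$ and $D^{-1/p}\boldsymbol\xi^*$ lie in the unit $\ell_p$ ball;
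- the averages of $\omega_i\xi_i$, $\omega_i\xi_i^*$, and $\omega_i\mathbb E\xi$ are each within $(\gamma_0-\gamma)/4$ of their means.

Fix such a world. We have

$$
y\langle w,x\rangle=\Big[\frac1D\sum_i\omega_i(\zeta_i-\mathbb E\xi)+y\sigma_j\Delta\Big]+\frac1D\sum_i\omega_i\big(\mathbb E\xi-\xi_i'+y\tau g_i\big).
$$

By the choice of $\Delta$, the bracket is at least $(\gamma_0+\gamma)/2$ for both values of $y\sigma_j$. The remaining sum is centered and sub-Gaussian with variance proxy $O((1+\tau^2)/D)$. So the margin fails with probability at most $\exp(-c_2D/(1+\tau^2))$ for a constant $c_2>0$. Under either hypothesis of the theorem, this is at most $N^{-2}$ for small $c$.

Also, $\tau=O(\sqrt d)$ and $\|x\|_p\le d^2+2B+\tau\|\mathbf g\|_\infty$. Thus $\|x\|_p\le2d^2$ except with probability at most $2de^{-d^2/2}\le N^{-2}$. This proves property 2.

*The error.* With probability at least $\frac12(1-n/D)$, the test site $j$ is absent from the $n$ clean examples and the test label equals $\sigma_j$. Condition on this event and on $j$.

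Reveal to the predictor the site, label, site sign, and vector $\boldsymbol\xi'$ of each of the $n$ examples. For the test example, also reveal each unordered pair $\{\xi_i,\xi_i'\}$. The test label is still uniform. Given the label, the remaining observations are independent across coordinates.

Fix a coordinate whose revealed pair is $\{a,a'\}$. The $n$ examples supply a Gaussian vector with covariance $\tau^2\mathrm{Id}$ and a mean in $[-B,B]^n$ determined by $\xi_i$. Write its density as $\mu_a$ or $\mu_{a'}$. The test example supplies $y(\xi_i-\xi_i')+\tau g_i$.

If $n=0$, the observations have the same law under both labels. Otherwise, let $\phi_\pm$ be the Gaussian densities with means $\pm(a-a')$ and variance $\tau^2$. The joint densities under the two labels are

$$
p_+=\tfrac12(\mu_a\phi_++\mu_{a'}\phi_-),\qquad p_-=\tfrac12(\mu_a\phi_-+\mu_{a'}\phi_+).
$$

Let $\mathsf T(\mu,\nu)=\int(\mu-\nu)^2/(\mu+\nu)$ and $H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$. Then $H^2\le\mathsf T\le2H^2$. For Gaussians with covariance $\tau^2\mathrm{Id}$ and means at distance $r$, we have $H^2=2(1-e^{-r^2/(8\tau^2)})$, so $\mathsf T\le r^2/(2\tau^2)$. Both $p_+-p_-$ and $p_++p_-$ factor, and therefore

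$$
\mathsf T(p_+,p_-)=\tfrac12\,\mathsf T(\mu_a,\mu_{a'})\,\mathsf T(\phi_+,\phi_-)\le\frac12\cdot\frac{2B^2n}{\tau^2}\cdot\frac{8B^2}{\tau^2}=\frac1{100D}.
$$

The quantity $H^2$ is subadditive over independent coordinates, and total variation is at most $H$. The observations under the two labels are thus within total variation $1/10$. Every predictor errs with probability at least

$$
\frac12\Big(1-\frac nD\Big)\cdot\frac12\cdot\frac9{10}.
$$

The hypotheses give $n/D=o(1)$, so this exceeds $0.21$ for large $d$. Lemma 3 proves the theorem. ∎
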